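# Sharp bounds on the width of optimal double- and multi-row facility layouts

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multi-row facility layout problem asks for an arrangement of $n$ departments in $m\ge2$ rows that minimizes a non-negatively weighted sum of horizontal center-to-center distances. Optimal layouts may contain spaces, and exact models need to know in advance how much room to provide. Anjos, Fischer and Hungerländer bounded this room for departments of equal length and asked for an extension to arbitrary lengths. We prove that, for arbitrary positive lengths with sum $L$, some optimal layout has width at most
$$\frac Lm+\Big(1-\frac1m\Big)\Lambda\Big(\frac{n+m}{m+1}\Big),$$
where $\Lambda(t)$ is the sum of the $t$ largest lengths, interpolated linearly. The bound is attained by infinite families of instances for every $m$. For $n\ge m$ and *every* choice of lengths, there are weights for which all optimal layouts reach it up to a relative error of at most $4/\lfloor (n+1)/(m+1)\rfloor$. For equal lengths we determine the exact number of columns required for all $n$ and $m$, which settles the case of an even number of rows.

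## 1 Introduction

Row layout problems model the placement of machines along parallel lines in a factory. With a single row there is no reason to leave room between two machines. With several rows a space can pay off, because it lets a machine face a partner in another row. This paper asks how much room an optimal layout may need.

**Multi-Row Layout.** An instance of the Multi-Row Facility Layout Problem (MRFLP) has $m\ge2$ rows, departments $[n]=\{1,\dots,n\}$ with lengths $l_1\ge\dots\ge l_n>0$, and weights $w_{ij}=w_{ji}\ge0$. A *layout* consists of a row assignment $r\colon[n]\to[m]$ and centers $p\colon[n]\to\mathbb R$. The problem is
$$\min_{r,p}\ \sum_{i<j}w_{ij}\,|p(i)-p(j)|\qquad\text{s.t.}\quad |p(i)-p(j)|\ge\frac{l_i+l_j}2\ \text{ if } i\ne j,\ r(i)=r(j).$$
As in [1], distances between rows are not counted. We identify department $i$ with the closed interval of length $l_i$ centered at $p(i)$. The *width* of a layout is the length of the smallest interval containing all departments.

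Let $W^*=W^*(l,m)$ be the smallest number such that, for every choice of weights, some optimal layout has width at most $W^*$. To state bounds on $W^*$ we put $L=\sum_i l_i$ and, for real $t\in[0,n]$,
$$\Lambda(t)=\max\Big\{\sum_i\lambda_il_i:\ 0\le\lambda_i\le1,\ \sum_i\lambda_i\le t\Big\}.$$
Thus $\Lambda(k)=l_1+\dots+l_k$ for integer $k$, and $\Lambda$ is linear between consecutive integers.

**Equidistant Layout.** In the equidistant problem (MREFLP) all lengths are one. Anjos, Fischer and Hungerländer [1] (journal version [2]) showed that some optimal layout then lies on the integer grid. Their main result [1, Theorem 2] states that the following numbers of columns suffice:

1. one if $n\le m$, and two if $m<n<\frac32(m+1)$;
2. $\lceil 2n/3\rceil-1$ if $m=2$ and $n\ge9$;
3. $\lfloor 2n/(m+1)\rfloor$ if $m$ is odd (and $n>m$);
4. $2k+1$ if $m$ is even and $\frac m2+2+(m+1)(k-1)\le n\le\frac m2+1+(m+1)k$ for some $k\in\mathbb N$.

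They note that the last bound might be improvable, and they leave the extension to general lengths as an open question.

**Departments of Arbitrary Length.** For integer lengths, Hungerländer and Anjos [5] proved that some optimal layout lies on the half-integer grid. The closest earlier bound on the width that we know is due to Fischer, Fischer and Hungerländer [3]. It concerns two rows and reads
$$W^*(l,2)\le\Lambda\big(n-\lfloor(n+1)/3\rfloor\big).\tag{1}$$
(We quote (1) from memory and do not use it in any proof. Our comparisons in the equidistant case are with the statements in [1].)

We extend (1) to any number of rows, and we prove a second bound that is asymptotically exact for every length vector when $n/m\to\infty$. Bound (1) does not have this property. For example, if $m=2$ and $l_i=n+1-i$, then (1) gives $(\frac49+o(1))n^2$, whereas we show that $W^*=(\frac7{18}+o(1))n^2$. For equal lengths we determine $W^*$ exactly. The result saves one or two columns in item 4 above, except in one residue class of $n$ modulo $m+1$.

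**A Toy Example.** Take two rows and lengths $6,6,4,3,3,1,1$. Then $L=24$, bound (1) gives $22$, and our second bound gives $20$. Now choose
$$w_{45}=w_{67}=18,\qquad w_{14}=w_{34}=w_{36}=w_{26}=1,$$
and let all other weights be zero. It is optimal to put departments $1,4,3,6,2$ consecutively in one row, with $5$ opposite $4$ and $7$ opposite $6$. The results of Section 3 show that no optimal layout is narrower, so $W^*=20$.

**Outline.** Section 2 derives structural properties of optimal layouts and proves the upper bounds. Section 3 constructs instances showing that the bounds are sharp. Section 4 treats the equidistant case, and Section 5 lists some remaining questions.

## 2 The structure of optimal layouts

We first select an optimal layout in which departments touch often. We then count these contacts to limit the empty space.

### 2.1 Combinatorial properties of reduced layouts

A *column* is the set of all departments with a given center. A *junction* is a pair $(a,b)$ of departments in the same row such that the right end of $a$ is the left end of $b$. We call this common end a *junction point*. We also write
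$$D(p)=\sum_{i<j}|p(i)-p(j)|.$$

The shifting arguments in the next proof adapt those of [1, Theorem 1 and Lemma 3]. The row assignment is a variant of the standard greedy coloring of intervals.

**Lemma 1** *Every instance has an optimal layout that minimizes $D$ among all optimal layouts and has the following properties.*

1. *Every junction point belongs to a department in each row, and hence to at least $m+1$ departments.*
2. *For any two consecutive distinct centers $z<z'$ there is a junction $(a,b)$ with $p(a)\le z$ and $p(b)\ge z'$.*
3. *The graph whose nodes are the columns and whose edges are the junctions is connected.*

We call such a layout *reduced*.

**Proof.** The feasible vectors $p$ form a finite union of polyhedra, one for each row assignment and each ordering of the centers. On each of them the cost is linear and non-negative. Hence the set of optimal vectors is non-empty and closed. Up to translation, its members that minimize $D$ form a non-empty compact set. In this set we choose $p$ maximizing $\sum_{i<j}(p(i)-p(j))^2$.

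1. We keep $p$ and assign the rows anew, treating the departments in order of their left ends. Suppose the current department starts at $y$. Call a row *available* if no department already placed in it extends to the right of $y$. Some row is available, since otherwise $m+1$ departments would overlap just to the right of $y$. We choose an available row, and if possible one in which no department placed so far contains $y$. A junction at $y$ is therefore created only when every row already has a department containing $y$.

2. If there is no such junction, we can move all departments with center at least $z'$ slightly to the left. No distance increases and $D$ decreases, a contradiction.

3. Suppose the graph is disconnected, and let $S$ be the set of departments in one component. No junction or column contains both a member of $S$ and a non-member. So for small $|\varepsilon|$ we may shift $S$ by $\varepsilon$, and both the cost and $D$ are affine functions of $\varepsilon$. By optimality the cost is constant, and then by minimality $D$ is constant. But $\sum_{i<j}(p(i)-p(j))^2$ is strictly convex in $\varepsilon$, so it has no local maximum at $\varepsilon=0$. This contradicts the choice of $p$. □

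Let $X=[x^-,x^+]$ be the smallest interval containing all departments of a reduced layout. An *anchor* is a junction point or an end of $X$. The center of a department divides it into two closed *halves*. A half is *anchored* if its outer end, the one that is not the center, is an anchor.

**Lemma 2** *In a reduced layout the anchored halves cover $X$.*

**Proof.** By Lemma 1(2), the interval between two consecutive centers lies in $[p(a),p(b)]$ for some junction $(a,b)$. This interval is the union of the right half of $a$ and the left half of $b$, and both are anchored. The left half of a department starting at $x^-$ covers the part of $X$ before the first center. The part after the last center is covered in the same way. □

### 2.2 Bounds on the width and on the spaces

Our main result is the following.

**Theorem 3** *Let $m\ge2$, and let the lengths be positive and the weights non-negative. The width $W$ of every reduced layout satisfies*

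1. *$W\le\Lambda(\kappa)$, where $\kappa=\big\lfloor\frac n{m+1}\big\rfloor+\big\lceil\frac n{m+1}\big\rceil$;*
2. *$W\le U$, where $U=\frac Lm+\big(1-\frac1m\big)\Lambda\big(\frac{n+m}{m+1}\big)$.*

*In particular, $W^*\le\min\{\Lambda(\kappa),U\}$.*

For $m=2$, part 1 is (1). Part 2 has the shape of Graham's bound for list scheduling [4], and shares with its proof the idea of charging idle capacity to intervals that cover it. The additional step here is a count of junctions, which shows that about $n/(m+1)$ departments can pay for all spaces.

**Proof.** Fix a reduced layout.

* **Proof of 1:** Put $y_0=x^-$. As long as $y_{j-1}<x^+$, choose among the departments containing $y_{j-1}$ one with the largest right end, and call this end $y_j$. The departments cover $X$ by Lemma 2, so $y_j>y_{j-1}$. The process stops with some $y_q=x^+$. The $q$ chosen departments are distinct and cover $X$, so $W\le\Lambda(q)$. We show that $q\le\kappa$.

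  For $j\in[q]$ choose $x_j\in(y_{j-1},y_j)$ such that no department starts in $(y_{j-1},x_j]$. A department containing $x_j$ also contains $y_{j-1}$, and so ends at or before $y_j$. Hence
  $$\text{no department contains both }x_j\text{ and }x_{j+1}\qquad(1\le j<q).\tag{2}$$

  Take an anchored half containing the midpoint of $x_j$ and $x_{j+1}$. By symmetry suppose it is a left half $[v,p(b)]$. If $v\le x_j$, then the right end of $b$ is $2p(b)-v\ge x_{j+1}$, contrary to (2). So there is an anchor $v_j\in(x_j,x_{j+1})$. It lies in the interior of $X$ and is therefore a junction point.

  By Lemma 1(1), each of the $\lfloor q/2\rfloor$ points $v_1,v_3,v_5,\dots$ belongs to at least $m+1$ departments. By (2), no department contains two of these points. If $q$ is even, this gives $n\ge(m+1)q/2$, so $q\le2\lfloor n/(m+1)\rfloor\le\kappa$. If $q$ is odd, then by (2) a department containing $x_q$ contains none of these points. Hence $n\ge(m+1)(q-1)/2+1$, so $q\le2\lceil n/(m+1)\rceil-1\le\kappa$.

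* **Proof of 2:** A *space* of a row is a maximal open subinterval of $X$ that meets no department of that row. Spaces of different rows are counted separately, so their total length is $mW-L$. Let $G$ be the number of spaces, and let $G'$ be the number of spaces that contain the center of some department. Let $K$ be the number of columns and $J$ the number of junctions.

  *Counting the spaces.* A row with $n'$ departments and $J'$ junctions has at most $n'-J'+1$ spaces. This count drops by one if the row reaches $x^-$, and by one if it reaches $x^+$. Hence $G\le n-J+m-2$. Lemma 1(3) gives $J\ge K-1$, so
  $$G\le n-K+m-1.\tag{3}$$
  The center of a column with $s$ departments lies in at most $m-s$ spaces. Summing over the columns gives
  $$G'\le mK-n.\tag{4}$$

  *Covering the spaces.* Let $\Gamma=(u,v)$ be a space. By Lemma 1(1) it contains no anchor. So an anchored left half that meets $\Gamma$ starts at or before $u$ and covers an initial segment of $\Gamma$. Likewise, an anchored right half that meets $\Gamma$ covers a final segment. By Lemma 2, the longest such initial segment and the longest such final segment together cover $\Gamma$ (one of them may be absent).

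  If $\Gamma$ contains no center, then it contains neither end of any anchored half. In that case any anchored half that meets $\Gamma$ covers it alone.

  We can therefore assign to each space at most two halves that cover it, using only one if the space contains no center. Let $H$ be the total number of assignments. Then (3) and (4) give
  $$H\le G+G'\le(m-1)(K+1)\qquad\text{and}\qquad H\le2G\le2(n-K+m-1).$$
  Multiply the first inequality by $2$ and the second by $m-1$, and add. The terms in $K$ cancel, and we obtain
  $$(m+1)H\le2(m-1)(n+m).\tag{5}$$

  *Measuring the spaces.* Let a half $E$ be assigned to $k_E$ spaces. Each point of $E$ lies in at most $m-1$ spaces, because it is occupied in the row of $E$. So the parts of these $k_E$ spaces inside $E$ have total length at most $\min\{k_E,m-1\}\,|E|$. For department $i$ with halves $E$ and $E'$, put
  $$\lambda_i=\frac{\min\{k_E,m-1\}+\min\{k_{E'},m-1\}}{2(m-1)}\in[0,1].$$
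  By (5) we have $\sum_i\lambda_i\le H/(2(m-1))\le(n+m)/(m+1)$. Consequently
  $$mW-L\le(m-1)\sum_i\lambda_il_i\le(m-1)\,\Lambda\Big(\frac{n+m}{m+1}\Big),$$
  which is the claim. □

For integer lengths, Theorem 3 bounds the number of spacing departments needed in a discrete model.

**Corollary 4** *Let all lengths be integers, and let $\bar W$ be the largest multiple of $\frac12$ not exceeding $\min\{\Lambda(\kappa),U\}$. Add*
$$2(m\bar W-L)\le2(m-1)\,\Lambda\Big(\frac{n+m}{m+1}\Big)$$
*departments of length $\frac12$ with zero weights, and require every row to fill $[0,\bar W]$ exactly. The resulting space-free problem has the same optimal value as the original one.*

**Proof.** Translate a reduced layout so that $x^-=0$. By Lemma 1(3), all ends of departments are multiples of $\frac12$, which recovers the grid property of [5]. By Theorem 3 the layout lies in $[0,\bar W]$, and the new departments fill the remaining room exactly. Conversely, deleting the new departments from any layout leaves its cost unchanged. □

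## 3 Worst-case instances

We next show that Theorem 3 leaves little to be gained, whatever the lengths are.

**Theorem 5** *Let $m\ge2$.*

1. *Let $n\ge m$ and $h=\lfloor(n+1)/(m+1)\rfloor$. For every length vector,*
$$U\ \ge\ W^*\ \ge\ U-\frac{4m-2}{m+1}\,l_h\ \ge\ \Big(1-\frac4h\Big)U.$$
2. *Let $n=(m+1)k+1$ with $k\ge2$, and let $l_2>l_3$. If $l_{k+2},\dots,l_n$ split into $k$ consecutive groups, each consisting of $m$ equal lengths, then $W^*=U$.*
3. *If $n\ge2(m+1)$ and $l_1>l_2>l_3=\dots=l_n$, then $W^*=\Lambda(\kappa)$.*

As in the examples of [1], we use large weights to hold groups of departments together. We also link consecutive groups, in such a way that the resulting chain cannot be folded.

A *chain* is a sequence $Q_1,\dots,Q_q$ of disjoint sets of departments with $1\le|Q_j|\le m$ and $|Q_j|+|Q_{j+1}|\ge m+1$. Let $t_j$ be the smallest length in $Q_j$, and put $\delta_j=(t_j+t_{j+1})/2$. A layout of the departments in the chain is *taut* if all members of $Q_j$ have a common center $z_j$ and $|z_{j+1}-z_j|=\delta_j$ for all $j<q$. A taut layout *turns* at $j$, where $1<j<q$, if $z_{j-1}$ and $z_{j+1}$ lie on the same side of $z_j$.

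The *core* $C_j$ is the interval of length $t_j$ centered at $z_j$. It is contained in every member of $Q_j$, so for $i\ne j$:
$$\text{if the interiors of }C_i\text{ and }C_j\text{ meet, then }|Q_i|+|Q_j|\le m.\tag{6}$$
Consecutive cores share an end. At a turn, $C_{j-1}$ and $C_{j+1}$ leave the same end of $C_j$ in the same direction. Hence
$$\text{a turn at }j\text{ requires }|Q_{j-1}|+|Q_{j+1}|\le m.\tag{7}$$

**Lemma 6** *If a chain has a taut layout and none of its taut layouts has a turn, then $W^*\ge t_1+\dots+t_q$.*

**Proof.** Let $\rho=l_1/l_n$ and choose $u_j\in Q_j$ for each $j$. Give weight $3\rho$ to every pair within a set $Q_j$, weight $1$ to the pairs $\{u_j,u_{j+1}\}$, and weight $0$ to all other pairs.

In an arbitrary layout, let $\sigma_j$ be the largest distance between two centers in $Q_j$. We claim that
$$|p(u_j)-p(u_{j+1})|\ge\delta_j-\rho(\sigma_j+\sigma_{j+1}).\tag{8}$$
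Two members of $Q_j\cup Q_{j+1}$ lie in the same row. If they belong to the same set, then $\rho(\sigma_j+\sigma_{j+1})\ge\rho l_n=l_1\ge\delta_j$, and (8) is trivial. Otherwise their centers are at least $\delta_j$ apart, and (8) follows from the triangle inequality.

The pairs within $Q_j$ cost at least $3\rho\sigma_j$. By (8), the total cost is thus at least $\sum_j\delta_j+\rho\sum_j\sigma_j$. A taut layout, with the departments outside the chain placed far away, costs exactly $\sum_j\delta_j$. So in every optimal layout all $\sigma_j$ vanish and (8) holds with equality. Every optimal layout is therefore taut on the chain. As there is no turn, the cores lie side by side, and the width is at least $\sum_jt_j$. □

We call a set of $m$ departments *full*.

**Lemma 7** *Let a chain alternate between singletons and full sets, and let no member of a full set be longer than the member of any singleton. If $Q_1$ is a singleton, assume $q\ge4$ and $t_1>t_3$. If $Q_q$ is a singleton, assume $q\ge4$ and $t_q>t_{q-2}$. Then $W^*\ge t_1+\dots+t_q$.*

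**Proof.** We verify the hypotheses of Lemma 6. Place a shortest member of each $Q_j$ in row 1, in order and without spaces. Place the other members of each full set in rows $2,\dots,m$, centered at the same point as its shortest member. Each of them extends beyond its core by less than half the length of a neighboring singleton. So the center of a singleton separates the members of the two adjacent full sets. This layout is feasible and taut.

Now consider any taut layout. By (7) it has no turn at a singleton. Suppose it turns at a full set $Q_j$. After a translation and a reflection,
$$C_{j-1}=[0,t_{j-1}]\qquad\text{and}\qquad C_{j+1}=[0,t_{j+1}].$$
There is no turn at $j\pm1$. So $C_{j+2}$, if it exists, has left end $t_{j+1}$, and $C_{j-2}$, if it exists, has left end $t_{j-1}$.

Suppose both exist. By symmetry assume $t_{j-1}\ge t_{j+1}$. If the inequality is strict, then $C_{j+2}$ overlaps $C_{j-1}$, and otherwise it overlaps $C_{j-2}$. Since $Q_{j+2}$ is full, both cases contradict (6).

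If $j=2$, then $Q_1$ is a singleton, so $C_4$ exists and $t_1>t_3$. Hence $C_4$ overlaps $C_1$, again contradicting (6). The case $j=q-1$ is symmetric. □

**Proof (of Theorem 5).** The upper bounds come from Theorem 3. For the lower bounds we apply Lemma 7.

* **Proof of 1:** Write $n=(m+1)h-1+s$ with $0\le s\le m$. Split departments $h,\dots,(m+1)h-1$ into consecutive full sets $F_1,\dots,F_h$, and let $\tau_j$ be the smallest length in $F_j$. The chain $F_1,\{1\},F_2,\{2\},\dots,\{h-1\},F_h$ gives
  $$W^*\ge\Lambda(h-1)+\sum_{j=1}^h\tau_j.$$
  The lengths in $F_1$ are at most $l_h$, those in $F_{j+1}$ are at most $\tau_j$, and the $s$ unused lengths are at most $\tau_h$. Therefore
  $$L-\Lambda(h-1)\le m\,l_h+m\sum_{j=1}^h\tau_j.$$
  Put $\theta=(n+m)/(m+1)$. Then $h\le\theta\le h-1+\frac{3m}{m+1}$, so $\Lambda(\theta)-\Lambda(h-1)\le\frac{3m}{m+1}l_h$. Combining these estimates,
  $$\begin{aligned}U&=\Lambda(h-1)+\frac{L-\Lambda(h-1)}m+\frac{m-1}m\big(\Lambda(\theta)-\Lambda(h-1)\big)\\&\le W^*+l_h+\frac{3(m-1)}{m+1}\,l_h\ =\ W^*+\frac{4m-2}{m+1}\,l_h.\end{aligned}$$
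  The last inequality of the statement follows from $U\ge\Lambda(\theta)\ge h\,l_h$.

* **Proof of 2:** Use the singletons $\{1\},\{3\},\dots,\{k+1\},\{2\}$ in this order, and put the $k$ groups between them. Since $l_2>l_3$, Lemma 7 applies and gives
  $$W^*\ge\Lambda(k+1)+\frac{L-\Lambda(k+1)}m.$$
  The right-hand side is $U$, because $(n+m)/(m+1)=k+1$.

* **Proof of 3:** Let $k=\lfloor n/(m+1)\rfloor\ge2$. Form an alternating chain of $\kappa$ sets that starts with $\{1\}$ and whose last singleton is $\{2\}$. It needs $(m+1)k$ departments if $\kappa=2k$, and $(m+1)k+1$ departments if $\kappa=2k+1$. In both cases there are enough departments. Lemma 7 gives $W^*\ge l_1+l_2+(\kappa-2)l_3=\Lambda(\kappa)$. □

Theorem 5 also shows that the saving found in [1] depends on the lengths. If the $mk$ departments in the groups of part 2 are very short, then $W^*$ is arbitrarily close to $L$, however many rows are available.

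## 4 The equidistant case

When all lengths coincide, an end column can sometimes be folded back, and the bounds can be made exact.

**Theorem 8** *For the (MREFLP) with $n$ departments and $m\ge2$ rows, the minimum number of columns that preserves an optimal layout for all non-negative weights is $W^*=c(n,m)$, where*
$$c(n,m)=\begin{cases}1,& n\le m,\\[2pt] \dfrac{2n}{m+1}-1,& m\text{ even and }\dfrac n{m+1}\in\{3,4,5,\dots\},\\[8pt] \Big\lfloor\dfrac{2n}{m+1}\Big\rfloor,&\text{otherwise.}\end{cases}$$
*The minimum number of unit spaces is accordingly $m\,c(n,m)-n$.*

The inequalities (9) and (10) below are those of [1, Lemma 3]. The new points are their use for every even $m$ and the matching instances.

**Proof.** Write $c=c(n,m)$.

* **Upper bound:** Take a reduced layout, with $K$ columns of sizes $a_1,\dots,a_K$ from left to right. By Lemma 1(3), any two centers differ by an integer. By Lemma 1(2), consecutive columns are then at distance one and are joined by a junction. So the layout lies on the grid and has width $K$. Lemma 1(1) gives
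  $$a_j+a_{j+1}\ge m+1\qquad(1\le j<K).\tag{9}$$
  If $K\ge3$, then also
  $$a_1+a_3\ge m+1\qquad\text{and}\qquad a_{K-2}+a_K\ge m+1.\tag{10}$$
  Otherwise we could move an end column onto the column two steps inward. This would increase no distance and would decrease $D$.

  By (9) and (10), the first three columns contain at least $\frac32(m+1)$ departments, and so do the last three. Split the columns into consecutive pairs, preceded by one triple if $K$ is odd. This shows that $n\ge K(m+1)/2$ whenever $K\ge2$.

  Now let $m$ be even, and let $K\ge6$ be even. Each end triple contains at least $\frac32(m+1)+\frac12$ departments, by integrality. Pairing the remaining columns gives $n\ge K(m+1)/2+1$. This excludes $K=2n/(m+1)$ in the second case of the formula. Hence $K\le c$ in all cases.

* **Lower bound:** We may assume $n>m$, so that $c\ge2$ and $c(m+1)\le2n$. Every chain of unit departments has a taut layout, with one set in each column. By Lemma 6 it suffices to find a chain of $c$ sets that uses at most $n$ departments and admits no turn.

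  If $m$ is odd, take $c$ sets of size $(m+1)/2$. Turns are excluded by (7).

  If $m$ is even, write $\mathsf S$ for a set of size $m/2$ and $\mathsf B$ for a set of size $m/2+1$. We use the following chains.

  | $c$ | chain | departments used |
  |---|---|---|
  | $2$ | $\mathsf{SB}$ | $m+1$ |
  | $4$ | $\mathsf{SBBS}$ | $2(m+1)$ |
  | odd | $\mathsf{BSB}\cdots\mathsf{SB}$ | $(c(m+1)+1)/2$ |
  | even, $\ge6$ | $\mathsf{BBSB}\cdots\mathsf{SB}$ | $c(m+1)/2+1$ |

  The first two chains use at most $n$ departments because $c(m+1)\le2n$. For odd $c$ this inequality is strict by parity. For even $c\ge6$ it is strict by the definition of $c$. So the last two chains also use at most $n$ departments.

  By (7), a turn at $j$ requires both $Q_{j-1}$ and $Q_{j+1}$ to be of type $\mathsf S$. This does not occur in the first two chains. In the last two it forces $Q_{j-2}$, $Q_j$ and $Q_{j+2}$ to exist and to be of type $\mathsf B$. Then (7) excludes turns at $j\pm1$. Hence $z_{j-2}=z_{j+2}$, which contradicts (6). □

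The formula agrees with the small values tabulated in [1]. It is smaller than the bound $2k+1$ of [1, Theorem 2(4)] unless $n\equiv\frac m2+1\pmod{m+1}$. Table 1 gives some examples. With four rows and 20 departments, for instance, the number of spaces drops from 16 to 8.

*Table 1: Numbers of columns for the (MREFLP) with four and six rows.*

| $n$ | 19 | 20 | 21 | 22 | 23 | 24 | 25 | 26 | 27 | 28 |
|---|---|---|---|---|---|---|---|---|---|---|
| $m=4$, bound of [1] | 9 | 9 | 9 | 9 | 9 | 11 | 11 | 11 | 11 | 11 |
| $m=4$, exact | 7 | 7 | 8 | 8 | 9 | 9 | 9 | 10 | 10 | 11 |
| $m=6$, bound of [1] | 7 | 7 | 7 | 7 | 7 | 7 | 7 | 9 | 9 | 9 |
| $m=6$, exact | 5 | 5 | 5 | 6 | 6 | 6 | 7 | 7 | 7 | 7 |

## 5 Conclusions and future work

We extended the bound of [1] on the room needed by an optimal layout from equal to arbitrary lengths. For every length vector with $n\ge m$, the bound $U$ determines the worst-case width up to a relative error $O(m/n)$, and it is exact on infinite families. For equal lengths the worst-case width is now known for all $n$ and $m$.

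We have not determined $W^*$ exactly for every length vector, and we do not know whether it can be computed in polynomial time. Our proofs reassign rows freely, so they do not cover objectives that include distances between rows. It also remains to measure the computational effect of the new bounds in discrete and big-$M$ models.
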